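# Exactly Safe Knowledge-Limited Subgame Solving from a Sample of the Information Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe-1-KLSS (Liu et al., 2023) refines a blueprint strategy without increasing its exploitability, but it enumerates the current information set and needs the opponent's gifts exactly. We remove both requirements for sufficiently mixed blueprints. Suppose that payoffs lie in $[0,1]$, that the search mixes $K$ continuation strategies, each contained in the blueprint with weight at least $\kappa>0$, and that the gifts inside and before the subgame are known up to a known error $\delta$. Our algorithm samples $O(\epsilon^{-2}\log(K/\kappa))$ opponent information sets in expectation, however many there are. The strategy it plays, averaged over its private randomness, is no more exploitable than the blueprint, with no error term. Up to $\epsilon+2\delta$ per unit of reach, it also attains the largest reduction that an averaged margin certifies for these mixtures. The sample bound is optimal up to a constant factor unless enumeration is cheaper. In the worst case, a cost sublinear in the size of the information set requires both $\kappa>0$ and a random sample size.

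## 1. Introduction

The strongest programs for imperfect information games (IIGs) such as poker combine a precomputed *blueprint* or value function with online search (Moravčík et al., 2017; Brown & Sandholm, 2018). Search is called *safe* if it cannot make the blueprint more exploitable. The first safe methods solve the whole common-knowledge subgame, which is too large in many games.

Knowledge-Limited Subgame Solving (KLSS) (Zhang & Sandholm, 2021) shrinks the subgame. At order 1 it keeps only the current information set (infoset), but it is unsafe. The main theorem of Liu et al. (2023) restores safety at order 1 through their algorithm Safe-1-KLSS. That algorithm still visits every state of the infoset, about $10^{11}$ states in two-player Mahjong. For such games, Liu et al. turn to Opponent-Limited Subgame Solving (OLSS-II) with a few opponent strategies, and lose the safety guarantee.

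In this paper, we show that safety does not require enumeration. We first replace the minimum margin of Safe-1-KLSS by an average that can be sampled. Testing this average on a fixed number of samples is not enough. We give games in which every safe solver that always reads less than about half of the infoset must play the blueprint.

Our algorithm, Gated-1-KLSS, uses a random sample size and sometimes moves slightly *away* from its candidate strategy. These backward steps exactly cancel the runs in which a harmful candidate is accepted. They are feasible when the blueprint contains the candidate with weight $\kappa>0$, and the cost is only logarithmic in $1/\kappa$. Theorem 4.4 states the guarantee, and Theorem 4.5 gives a matching lower bound.

Finally, we consider games that open with a deal that can be resampled given the opponent's hand. Under the same condition on the blueprint, we make an arbitrary search procedure safe without computing any gifts (Theorem 5.1). Table 1 compares the subgame solvers.

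| Algorithm | safe | gifts or values needed for safety | root states examined |
|---|---|---|---|
| Maxmargin | ✓ | exact | $O(N_h^2)$ |
| 1-KLSS | ✗ | – | $O(N_h)$ |
| Safe-1-KLSS | ✓ | exact | $O(N_h)$ |
| Gated-1-KLSS (this paper) | ✓ | within a known $\delta$ | $O(\epsilon^{-2}\log(K/\kappa))$ expected |

Table 1: Cost in two-player hold'em with $N_h$ hands. The last row assumes $K$ candidates that are $\kappa$-covered by the blueprint (Section 4.3).

## 2. Notation

We consider finite two-player zero-sum games with perfect recall. The payoff $u$ of the searching player $P_1$ lies in $[0,1]$. Strategies are written as realization plans, which list the probability of each of a player's own action sequences, so $u(x,y)$ is bilinear. The blueprint is $x$. Let $\mathrm{val}(x')=\min_y u(x',y)$. The *exploitability* is $e(x')=\max_{x''}\mathrm{val}(x'')-\mathrm{val}(x')$. We write $z_+=\max\{z,0\}$.

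Let $S$ be a common-knowledge subgame, or a union of disjoint ones. Its roots are partitioned into infosets $I$ of $P_1$, and also into infosets $J$ of $P_2$. Every decision infoset that meets $S$ lies below a single root infoset of its player.

The *weight* $w_h$ of a history $h$ is the product of the probabilities that chance and the blueprint assign along $h$. Let $w_I$, $w_J$ and $w_{IJ}$ be the total weights of $I$, $J$ and $I\cap J$. Sets of weight zero are omitted. For one public state of poker, $\sum_I w_I\le1$.

The plans below $I$ and $J$, conditioned on arriving there, form polytopes $X_I$ and $Y_J$. The blueprint induces $x_I\in X_I$. For $h\in I\cap J$, let $u_h(\xi,\eta)$ be the expected payoff from $h$ under $\xi\in X_I$ and $\eta\in Y_J$.

A randomized solver that reaches $I$ produces a random plan in $X_I$ and follows it. The opponent may know the solver but does not see its randomness. By linearity, the strategy played below $I$ is therefore the mean $x'_I$ of the random plan. Let $x'$ use $x'_I$ below every $I$ and $x$ elsewhere. The solver is *safe* if $e(x')\le e(x)$. We measure cost in samples and allow exact real arithmetic.

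## 3. Previous Subgame Solving

### 3.1. Common-Knowledge Subgame Solving

Resolving (Burch et al., 2014) lets the opponent choose, at each $J$, between entering the subgame and taking a fixed payoff. Maxmargin solving (Moravčík et al., 2016) maximizes the smallest decrease in the opponent's counterfactual best response value. Brown & Sandholm (2017) add *gifts*, which credit $P_1$ for the opponent's earlier mistakes. Section 4.1 uses both the entry choice and these gifts.

### 3.2. Knowledge-Limited Subgame Solving

1-KLSS optimizes below $I$ as if $P_1$ kept the blueprint elsewhere. It can be unsafe when every infoset does so (Zhang & Sandholm, 2021). Liu et al. (2023) repair this by sharing the *internal gift*

$$r_J(\eta)=\bar u_J(\eta)-\min_{\eta'\in Y_J}\bar u_J(\eta'),\qquad \bar u_J(\eta)=\sum_I\sum_{h\in I\cap J}\frac{w_h}{w_J}u_h(x_I,\eta),$$

among the infosets $I$ in proportion to $w_{IJ}$. Their margin is

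$$M_{IJ}(\xi)=\min_{\eta\in Y_J}\Big\{r_J(\eta)+\sum_{h\in I\cap J}\frac{w_h}{w_{IJ}}\big(u_h(\xi,\eta)-u_h(x_I,\eta)\big)\Big\}.\tag{1}$$

**Theorem 3.1** (Liu et al., 2023, Theorem 4.1). *If each $x'_I$ maximizes $\min_J M_{IJ}$, then $x'$ is safe. Moreover, $e(x')\le e(x)-\sum_I w_{IJ}M_{IJ}(x'_I)$ for any $J$ reached by a best response to $x'$.*

### 3.3. Subgame Solving with Samples

Ge et al. (2023) solve a generated subset of the roots, with a bound that allows exploitability to increase. Obscuro (Zhang & Sandholm, 2026) searches from sampled positions and is not safe in general. Kubíček et al. (2026) solve the Resolving gadget by sampling, which is safe at convergence with exact values. They also bound the degradation under regularization. We know of no earlier solver that is exactly safe and provably improves the blueprint from a number of states independent of the infoset size.

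Our main tool belongs to the theory of Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005). Dughmi et al. (2017) used such factories to obtain exact incentive compatibility from samples, and we follow their idea for safety. Holtz et al. (2011) show that sufficiently smooth functions can be simulated at finite expected cost. We need the sharp dependence on $\epsilon$ and $\kappa$, so we give a direct construction. It combines the Poisson estimator (see Beskos et al., 2006) with Fourier debiasing (see Zhou & Li, 2019, for the Gaussian case). Paes Leme & Niazadeh (2026) also obtain exactness by correcting a small signed residual, in the setting of sampling vertices of polytopes.

## 4. Safe Subgame Solving from Samples

We first turn the margin into an average. We then explain why a fixed sample fails, and present Gated-1-KLSS and the lower bound.

### 4.1. Averaging the Margin

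A minimum over all $J$ cannot be estimated from a few of them. To pass to an average, we account for what the opponent gives up by reaching or avoiding each $J$.

For a decision infoset $Q$ of $P_2$, let $V(Q,a)$ be its counterfactual best response value against $x$ after action $a$, multiplied by the total weight of $Q$. Put

$$g(Q,a)=\max_{a'}V(Q,a')-V(Q,a)\ge0.$$

For $Q$ outside $S$, let $m(Q)$ be the sum of $w_J$ over the root infosets $J$ below $Q$. If the moves of $P_2$ before $J$ are $(Q_1,a_1),\dots,(Q_d,a_d)$, define

$$g_J^{\rm in}=\sum_{i\le d}\frac{g(Q_i,a_i)}{m(Q_i)},\qquad g_J^{\rm out}=\min_{i\le d,\ a\ne a_i}\Big\{\sum_{j<i}\frac{g(Q_j,a_j)}{m(Q_j)}+\frac{g(Q_i,a)}{m(Q_i)}\Big\},$$

where an empty minimum is $+\infty$. The *averaged margin* is

$$C_I(\xi)=\sum_J\frac{w_{IJ}}{w_I}C_{IJ}(\xi),\qquad C_{IJ}(\xi)=\min\{g_J^{\rm in}+M_{IJ}(\xi),\ g_J^{\rm out}\}.\tag{2}$$

**Lemma 4.1.** *Each $C_{IJ}$ is concave, takes values in $[-1,1]$, and vanishes at $x_I$. For any choice of $x'_I\in X_I$,*

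$$e(x')\le e(x)-\sum_I w_I\,C_I(x'_I).$$

All proofs are in Appendix A. By the lemma, it is safe for every infoset to choose a plan with $C_I\ge0$. Every output of Safe-1-KLSS passes this test.

### 4.2. Why a Fixed Sample Fails

In our lower bounds, the solver knows the tree and the gifts. It learns the payoffs below a root only by *inspecting* that root, and it may choose the roots adaptively.

**Theorem 4.2.** *For every $N\ge4$ there is a family of games with one root infoset of $P_1$, of size $N$, two actions for $P_1$, and a uniform blueprint, with the following property. If a solver is safe on the family and always inspects fewer than $N/2-1$ roots, then $x'=x$ in every game of the family. In one of these games, $e(x)=1/8$.*

The reason is that the mean output of such a solver is a low-degree polynomial in the payoffs. Safety forces it to equal the blueprint on so many games that it must be constant.

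### 4.3. Gated-1-KLSS: Cancelling the Errors

A random sample size avoids this obstruction. The next lemma is the main technical step. We call its procedure the *gate*.

**Lemma 4.3.** *Let $0<\kappa\le1/2$ and $0<\epsilon\le1$. There is a procedure that reads independent copies of a random variable $Z\in[-2,2]$ with unknown mean $\mu$ and returns $\Lambda\in[-\kappa,1]$. It reads $O(\epsilon^{-2}\log(1/\kappa))$ copies in expectation. The mean of $\Lambda$ is a function $\varphi(\mu)\in[0,1]$ satisfying*

$$\varphi(\mu)=0\ \text{ for }\mu\le0,\qquad \mu\,\varphi(\mu)\ge(\mu-\epsilon)_+\ \text{ for all }\mu.$$

Call $\xi\in X_I$ *$\kappa$-covered* if $\kappa\xi\le x_I$ coordinatewise. Equivalently, the blueprint is a mixture in which $\xi$ has weight $\kappa$. In that case $x_I+\lambda(\xi-x_I)$ is a valid plan for every $\lambda\in[-\kappa,1]$.

The algorithm is given a set $\Pi_I$ of at most $K$ such plans, where $K\ge2$. It accesses the game through *draws*. A draw returns $J$ with probability $w_{IJ}/w_I$, the subtrees rooted in $I\cap J$ with their relative weights, and estimates of the gifts at $J$.

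The gifts are *$\delta$-accurate* if the estimates are a fixed affine function within $\delta$ of $g_J^{\rm in}+r_J(\cdot)$ on $Y_J$, and a fixed number within $\delta$ of $g_J^{\rm out}$ (infinite when $g_J^{\rm out}$ is). Let $\tilde C_{IJ}$ and $\tilde C_I$ denote (2) computed from the estimates.

**Gated-1-KLSS** performs three steps at $I$.

1. **Propose.** Run Hedge over $\Pi_I$ for $T=\lceil2\epsilon^{-2}\ln K\rceil$ rounds. In round $t$, with current mixture $\xi_t$, draw $J_t$. Give Hedge the affine piece of $\tilde C_{IJ_t}$ that attains the minimum at $\xi_t$ as its gain function. Set $\bar\xi=\frac1T\sum_t\xi_t$.
2. **Gate.** Apply Lemma 4.3 with accuracy $\epsilon/2$ to $Z=\tilde C_{IJ}(\bar\xi)-\delta$, using fresh draws of $J$.
3. **Play.** Follow $x_I+\Lambda(\bar\xi-x_I)$ for the rest of the game.

**Theorem 4.4.** *Let $0<\kappa\le1/2$, $0<\epsilon\le1$ and $0\le\delta\le1/2$. Suppose that each $\Pi_I$ consists of at most $K$ plans, all $\kappa$-covered, and that the gifts are $\delta$-accurate. Put $\Gamma_I=\max_{\xi\in\operatorname{conv}\Pi_I}C_I(\xi)$. If Gated-1-KLSS is applied at whichever root infoset is reached, then*

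$$e(x')\le e(x)-\sum_I w_I\,(\Gamma_I-\epsilon-2\delta)_+.\tag{3}$$

*In particular, it is safe. It makes $O(\epsilon^{-2}\log(K/\kappa))$ draws in expectation, with an absolute implied constant.*

We compare this with Theorem 3.1 in four respects.

**Size:** The number of draws does not depend on $|I|$ or on the size of the common-knowledge closure. Each draw costs a traversal below $I\cap J$, which is a single history in hold'em.

**Gifts:** Theorem 3.1 needs exact internal gifts. We also use the gifts before $S$, but estimates suffice. Their error reduces the improvement and does not affect safety.

**Coverage:** This assumption is absent from Theorem 3.1. If the blueprint gives every action probability at least $p$, and $P_1$ moves at most $D$ times below $I$, then all of $X_I$ is $p^D$-covered. If only the action at $I$ is revised, we may take $\kappa=p$ and $K\le1/p$, so the cost is $O(\epsilon^{-2}\log(1/p))$.

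**Improvement:** Theorem 3.1 credits one $J$, so its stated reduction is at most $\max_Jw_J$, whereas (3) sums over all $J$. If $P_2$ has not moved before $S$ and $\operatorname{conv}\Pi_I=X_I$, then $\sum_Iw_I\Gamma_I$ is at least the reduction in Theorem 3.1. In general the two need not be ordered, because $g_J^{\rm out}$ caps the credit at $J$.

### 4.4. Optimality

**Theorem 4.5.** *Let $0\le\kappa\le1/2$, $0<\epsilon\le1/80$ and $K=2^k$ with $k\ge1$. Let $N\ge256k$ be a multiple of $k$. Suppose a solver achieves (3) with $\delta=0$ whenever $|I|=N$ and $\Pi_I$ consists of at most $K$ plans, all $\kappa$-covered. Then in some such game its expected number of inspections is*

$$\Omega\big(\min\{N,\ \epsilon^{-2}\log(K/\kappa)\}\big).$$

*For $\kappa=0$, that is, without coverage, the bound is $\Omega(N)$.*

In the hard games, one inspection simulates one draw, and enumeration costs $N$. The cheaper of Gated-1-KLSS and enumeration therefore matches this bound.

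## 5. Making Other Search Procedures Safe

The gate can also be applied to a whole search procedure, with no gifts. Suppose the game opens with a chance deal $\omega$, of which $P_2$ observes a hand $\theta(\omega)$. After each hand, $P_2$ has at most $L$ pure strategies, where $L\ge2$. We assume that deals can be sampled, both unconditionally and given $\theta$. In a card game, the latter means reshuffling the other cards.

A search procedure $\mathcal A$, possibly randomized and nested, defines a random realization plan $\hat x$ with mean $x^{\mathcal A}$. To *evaluate a deal* is to traverse the tree below it, querying the blueprint and a fresh run of $\mathcal A$ at the decisions of $P_1$.

**Theorem 5.1.** *In this setting, let $0<\kappa\le1/2$ and $0<\epsilon\le1$, and suppose that $\kappa\hat x\le x$ always. There is a procedure whose strategy $x'$ satisfies*

$$e(x')\le\min\{e(x),\ e(x^{\mathcal A})+\epsilon\}.$$

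*It evaluates $O(\epsilon^{-4}\log L\,\log(1/\kappa))$ deals in expectation, and then runs $\mathcal A$ once along the actual play.*

For a fully mixed blueprint, $\mathcal A$ may be 1-KLSS or OLSS-II. It may also be Safe-1-KLSS with doubled gifts, which Liu et al. (2023) use by default and which Theorem 3.1 does not cover. Unlike Gated-1-KLSS, this procedure samples outside the current infoset.

## 6. Gadget Games and an Example

One draw defines a small gadget game. First, $P_2$ either leaves, paying $g_J^{\rm out}$, or enters, paying $g_J^{\rm in}$. If it enters, chance picks $h\in I\cap J$ in proportion to $w_h$, and play continues with the payoff inside the braces of (1). A best response to $\xi$ in this gadget gives both $C_{IJ}(\xi)$ and the affine piece needed by Hedge.

For an example, fix $0<\rho<1/2$. Chance deals a hand to $P_2$, who has no moves, and $P_1$ chooses between two actions. The first action pays 1 against a fraction $1-\rho$ of the hands, and the second pays 1 against the rest. All other payoffs are 0. The blueprint plays the first action with probability $\rho$, so $e(x)=(1-\rho)(1-2\rho)$.

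If this probability is changed to $q$, the margins (1) are $q-\rho$ for some hands and $\rho-q$ for the others. Safe-1-KLSS therefore reads every hand and returns the blueprint. In contrast, $C_I=(1-2\rho)(q-\rho)$, so $\Gamma_I=e(x)$ when $\Pi_I$ contains both actions. Gated-1-KLSS reaches exploitability at most $\epsilon$ with $O(\epsilon^{-2}\log(1/\rho))$ expected draws.

## 7. Conclusions and Future Work

For candidates covered by the blueprint and gifts of known accuracy, order-1 subgame solving can be exactly safe at an expected sample cost independent of the infoset size. The cost $O(\epsilon^{-2}\log(K/\kappa))$ is optimal until it reaches the cost of enumeration.

We have not optimized the constants or run experiments. Theorem 4.4 concerns one solve per play, and nested solving is covered only through the more expensive Theorem 5.1. Two questions remain open: whether nested solving can use local draws alone, and whether the factor $\epsilon^{-4}$ in Theorem 5.1 can be reduced to $\epsilon^{-2}$.

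## A. Proofs

### A.1. Proof for Lemma 4.1

The functions $M_{IJ}$ and $C_{IJ}$ are minima of affine functions, so they are concave. Since $r_J\ge0$ and $\min r_J=0$, we have $M_{IJ}(x_I)=0$ and $|M_{IJ}|\le1$.

If all $g(Q_i,a_i)$ vanish, then $g_J^{\rm in}=0$. Otherwise, at the first $i$ with $g(Q_i,a_i)>0$, some other action has $g(Q_i,a)=0$, and so $g_J^{\rm out}=0$. In both cases $C_{IJ}(x_I)=0$ and $|C_{IJ}|\le1$.

Fix a pure plan $y$ of $P_2$. Let $y(J)\in\{0,1\}$ indicate whether it makes the moves leading to $J$, and let $\eta_J$ be its continuation there. The value $V(Q,a)$ is the sum of two terms: the weighted payoff to $P_2$ of the terminals whose last $P_2$ move is $(Q,a)$, and the sum of $\max_{a'}V(Q',a')$ over the decision infosets $Q'$ that directly follow $(Q,a)$. Multiplying by $y(Q,a)$ and summing, the values telescope to give

$$u(x,y)-\mathrm{val}(x)=\sum_{Q,a}y(Q,a)\,g(Q,a).$$

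The same telescoping below $J$ shows that the terms there sum to $y(J)w_Jr_J(\eta_J)$. Let $G(y)$ be the sum of the terms outside $S$. Passing from $x$ to $x'$ changes no root weight, and $w_J=\sum_Iw_{IJ}$. Hence

$$\begin{aligned}u(x',y)-\mathrm{val}(x)&=G(y)+\sum_{I,J}y(J)\Big[w_{IJ}r_J(\eta_J)+\sum_{h\in I\cap J}w_h\big(u_h(x'_I,\eta_J)-u_h(x_I,\eta_J)\big)\Big]\\&\ge G(y)+\sum_{I,J}y(J)\,w_{IJ}M_{IJ}(x'_I).\end{aligned}\tag{4}$$

Distribute each term of $G(y)$ over the root infosets $J$ below $Q$ with shares $w_J/m(Q)$, and drop the terms with $m(Q)=0$. This gives

$$G(y)\ge\sum_Jw_J\sum_{i,a}y(Q_i,a)\frac{g(Q_i,a)}{m(Q_i)},$$

where the $Q_i$ are the infosets on the path to $J$. The inner sum equals $g_J^{\rm in}$ if $y(J)=1$. If $y(J)=0$, it is one of the expressions minimized in $g_J^{\rm out}$. The right side of (4) is therefore at least $\sum_{I,J}w_{IJ}C_{IJ}(x'_I)$. Minimizing over $y$ completes the proof. □

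### A.2. Proof for Theorem 4.2

The games are indexed by labels $s\in\{\pm1\}^N$, with average $\bar s$. Chance picks $j\in\{1,\dots,N\}$ uniformly and shows it only to $P_2$. Then $P_1$ chooses $a\in\{\pm1\}$, and $P_2$ chooses $b\in\{\pm1\}$ without seeing $a$. The payoff is $\frac12+\frac a4(s_j+\frac b2)$. The uniform blueprint makes $P_2$ indifferent, so the gifts reveal nothing about $s$.

Let $d(s)$ be the mean of $a$ under the solver. Then

$$\mathrm{val}(x')-\mathrm{val}(x)=\tfrac14\big(d(s)\,\bar s-\tfrac12|d(s)|\big).$$

Safety implies $d(s)=0$ when $|\bar s|<1/2$, and $d(s)\bar s\ge0$ always.

Suppose the solver makes at most $n<N/2-1$ inspections. It is then a mixture of decision trees of depth at most $n$, so $d$ is a polynomial of degree at most $n$. By symmetrization (Minsky & Papert, 1969), the average of $d$ over the vectors with exactly $l$ positive entries is a polynomial in $l$ of degree at most $n$.

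This polynomial vanishes at all integers in $(N/4,3N/4)$. There are at least $N/2-1>n$ of them, so it is identically zero. For fixed $l$, the values $d(s)$ cannot have opposite signs, so they all vanish. Thus $x'=x$. For $s=(1,\dots,1)$, the best choice is $d=1$, which gains $1/8$. □

### A.3. Proof for Lemma 4.3

Convert each copy of $Z$ into a sign $X\in\{\pm1\}$ with $\Pr(X=1\mid Z)=(1+Z/4)/2$. The signs are independent with mean $p=\mu/4\in[-1/2,1/2]$. Set

$$t=\epsilon/8,\qquad n=\lceil A_0t^{-2}\ln(1/\kappa)\rceil\ge t^{-2},$$

where the absolute constant $A_0\ge48$ is fixed in Step 3. The constants $A_1,A_2$ below are absolute and do not depend on $A_0$.

**Step 1: a test.** Let $B$ indicate that the average of $n$ signs is at least $t$. Its mean $\psi(p)$ is a polynomial in $p$. For $p\in[-1,1]$, Hoeffding's inequality gives

$$\psi(p)\le e^{-n(t-p)^2/2}\quad(p\le t),\qquad1-\psi(p)\le e^{-n(p-t)^2/2}\quad(p\ge t).\tag{5}$$

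For real $|p|<1$ and complex $z$, expanding over sign vectors gives

$$\psi(p+z)=\mathbb E_p\Big[B\prod_{j=1}^n\Big(1+\frac{zX_j}{1+pX_j}\Big)\Big].$$

The variable $X/(1+pX)$ has mean $0$ and second moment $1/(1-p^2)$. By Cauchy–Schwarz,

$$|\psi(p+z)|^2\le\psi(p)\Big(1+\frac{|z|^2}{1-p^2}\Big)^n.$$

For $p\in[-3/4,t/2]$ and $|z|\le n^{-1/2}$, we use (5) and $e^{8/7}<4$ to obtain

$$|\psi(p+z)|\le4e^{-n(t-p)^2/4}\le4e^{-nt^2/16}\le4\kappa^3\le\tfrac12.\tag{6}$$

**Step 2: the error to be cancelled.** Fix an infinitely differentiable $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define

$$\chi(p)=\chi_0(2p/t)\,\chi_0(-4p-2),\qquad f(p)=\chi(p)\frac{\psi(p)}{1-\psi(p)}\quad(|p|<1).$$

Then $\chi=1$ on $[-1/2,0]$, and both functions are smooth and supported in $[-3/4,t/2]$. For $j\le3$, we have $\chi^{(j)}=O(t^{-j})=O(n^{j/2})$.

By (6), $\psi/(1-\psi)$ is holomorphic on the disc of radius $n^{-1/2}$ about each $p\in[-3/4,t/2]$, and is bounded there by $8e^{-n(t-p)^2/4}$. Cauchy's estimate and the product rule give

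$$|f^{(j)}(p)|\le A_1n^{j/2}e^{-n(t-p)^2/4},\qquad j=0,1,2,3.$$

For $p\le t/2$ we have $(t-p)^2\ge t^2/4+(t/2-p)^2$. Integrating,

$$\int_{-1}^1|f^{(j)}(p)|^2\,dp\le A_1^2\sqrt{\pi/2}\;n^{j-1/2}e^{-nt^2/8}.\tag{7}$$

**Step 3: its Fourier series is small.** Extend $f$ smoothly with period 2 and write $f(p)=\sum_{k\in\mathbb Z}f_ke^{i\nu_kp}$, where $\nu_k=\pi k$. Parseval's identity and (7) give

$$\sum_k|f_k|^2(1+\nu_k^2/n)^3\le4A_1^2\sqrt{\pi/2}\;n^{-1/2}e^{-nt^2/8}.$$

Comparison with an integral gives $\sum_k(1+\nu_k^2/n)^{-1}\le1+\sqrt n\le2\sqrt n$. By Cauchy–Schwarz,

$$\sum_k|f_k|(1+\nu_k^2/n)\le A_2e^{-nt^2/16}\le A_2\kappa^{A_0/16}\le\kappa/2.\tag{8}$$

Since $\kappa\le1/2$, the last inequality holds once $A_0$ is a large enough absolute constant.

**Step 4: estimating one frequency.** For $\nu\ne0$, let $s=\sqrt{\nu^4+\nu^2}$, so that $s\le\nu^2+1/2$. Draw $H\sim\mathrm{Poisson}(s)$, read $H$ fresh signs, and set

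$$U_\nu=e^{s-\nu^2}\prod_{j=1}^{H}\frac{\nu^2+i\nu X_j}{s}.$$

Each factor in the product has modulus one, so $|U_\nu|\le\sqrt e<2$. The Poisson generating function gives

$$\mathbb EU_\nu=e^{s-\nu^2}\,e^{\nu^2+i\nu p-s}=e^{i\nu p}.$$

For $\nu=0$, set $U_0=1$ and read nothing.

**Step 5: the gate.** Select $k$ with probability $2|f_k|/\kappa$. By (8), these probabilities sum to at most one. If $k$ is selected, put

$$F=\frac\kappa2\operatorname{Re}\Big(\frac{f_k}{|f_k|}U_{\nu_k}\Big).$$

If no index is selected, put $F=0$. Then $|F|\le\kappa$ and $\mathbb EF=f(p)$. By (8), the expected number of signs used for $F$ is at most $\frac2\kappa\sum_k|f_k|(\nu_k^2+\frac12)\le n$.

Generate $B$ and $F$ independently. Return $\Lambda=1$ if $B=1$, and $\Lambda=-F$ otherwise. Then $\Lambda\in[-\kappa,1]$, the expected cost is at most $2n$, and

$$\varphi(\mu)=\psi(p)-(1-\psi(p))f(p)=\psi(p)\big(1-\chi(p)\big).$$

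This lies in $[0,1]$ and vanishes for $p\in[-1/2,0]$, so $\mu\varphi(\mu)\ge0$ always. If $\mu>\epsilon$, then $p>2t$ and $\chi(p)=0$. By (5),

$$\mu(1-\varphi(\mu))\le4pe^{-np^2/8}\le8/\sqrt n\le8t=\epsilon.\qquad\square$$

### A.4. Proof for Theorem 4.4

Fix $I$. The mixture $\bar\xi$ is $\kappa$-covered. The output is an affine combination of plans, so it satisfies the linear constraints of $X_I$. It is nonnegative for $\Lambda\in[0,1]$, and for $\Lambda\in[-\kappa,0)$ it is at least $x_I-\kappa\bar\xi\ge0$. Hence it is a valid plan.

Each affine piece of $\tilde C_{IJ}$ is within $\delta$ of the corresponding piece of $C_{IJ}$, so $|\tilde C_{IJ}-C_{IJ}|\le\delta$. In particular, $Z\in[-2,2]$. Each piece also varies by at most 1 over $X_I$.

For any sequence of gains with range at most 1 in each round, Hedge with rate $\sqrt{8\ln K/T}$ has regret at most $\sqrt{T\ln K/2}\le T\epsilon/2$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Let $\ell_t$ be the piece used in round $t$, and let $\xi^*$ attain $\Gamma_I$. Since $\ell_t\ge\tilde C_{IJ_t}$, with equality at $\xi_t$,

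$$\sum_t\tilde C_{IJ_t}(\xi_t)=\sum_t\ell_t(\xi_t)\ge\sum_t\ell_t(\xi^*)-\frac{T\epsilon}2\ge\sum_t\tilde C_{IJ_t}(\xi^*)-\frac{T\epsilon}2.$$

The draw $J_t$ is independent of $\xi_t$. Taking expectations and using concavity,

$$\mathbb E\,\tilde C_I(\bar\xi)\ge\tilde C_I(\xi^*)-\epsilon/2\ge\Gamma_I-\delta-\epsilon/2.\tag{9}$$

Now condition on $\bar\xi$. The input of the gate has mean $\mu=\tilde C_I(\bar\xi)-\delta\le C_I(\bar\xi)$, and the conditional mean of the output is $x_I+\varphi(\mu)(\bar\xi-x_I)$. Since $C_I$ is concave and $C_I(x_I)=0$, Lemma 4.3 gives

$$C_I\big(x_I+\varphi(\mu)(\bar\xi-x_I)\big)\ge\varphi(\mu)\,C_I(\bar\xi)\ge\varphi(\mu)\,\mu\ge(\mu-\epsilon/2)_+.$$

We average over $\bar\xi$, apply Jensen's inequality twice, and use (9):

$$C_I(x'_I)\ge\mathbb E(\mu-\epsilon/2)_+\ge(\Gamma_I-\epsilon-2\delta)_+.$$

Lemma 4.1 now yields (3). The expected number of draws is $T+O(\epsilon^{-2}\log(1/\kappa))$. □

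### A.5. Proof for Theorem 4.5

Split $N$ equally likely roots into $m$ equal groups, where $m$ will be $1$ or $k$. The opponent sees the root $j$ and has no moves. All roots form one infoset $I$. After a forced move, $P_1$ learns the group and chooses $a\in\{\pm1\}$. It receives $\frac12+\frac14as_j$, where $s_j\in\{\pm1\}$ is a hidden label.

Let $\Pi_I$ contain all $2^m$ pure plans. The gifts do not depend on $s$, and $C_I$ equals the true change in value. Therefore (3) says that the solver is safe and that $e(x')\le\epsilon$. If $\bar s_i$ is the mean label of group $i$, the latter condition reads

$$\frac1m\sum_i\frac{|\bar s_i|}2\Pr(a\bar s_i<0\mid\text{group }i)\le\epsilon.\tag{10}$$

Set $\gamma=\max\{40\epsilon,\,8\sqrt{m/N}\}\le1/2$. Draw independent uniform signs $v_i$, and give the roots of group $i$ independent labels with mean $\gamma v_i$. By Hoeffding's inequality, the event $v_i\bar s_i\ge\gamma/2$ fails with probability at most $e^{-8}$, for either value of $v_i$.

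Let $q_i^\pm$ be the probability that the solver plays $+1$ in group $i$, given $v_i=\pm1$. Let $n_i$ count the distinct roots it inspects in that group. Each newly inspected label there contributes divergence $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ between the two conditional laws, and the other groups contribute none. The chain rule and data processing, as in Kaufmann et al. (2016, Lemma 1), give

$$\mathrm{kl}(q_i^+,q_i^-)\le3\gamma^2\,\mathbb E[n_i\mid v_i=1]\le6\gamma^2\,\mathbb En_i,\tag{11}$$

where $\mathrm{kl}$ is the binary relative entropy.

**Dependence on $K$.** Take $m=k$ and the uniform blueprint, for which every plan is $\frac12$-covered. By (10), the probability of playing $-v_i$, averaged over groups, is at most $4\epsilon/\gamma+e^{-8}\le0.11$. So the average of $q_i^+-q_i^-$ is at least $0.78$. Pinsker's inequality, Jensen's inequality and (11) give

$$\sum_i\mathbb En_i\ge\frac{0.78^2\,k}{3\gamma^2}=\Omega\big(\min\{N,\ k/\epsilon^2\}\big).$$

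**Dependence on $\kappa$.** Take $m=1$, and let the blueprint play $+1$ with probability $\kappa$. Both actions are $\kappa$-covered. By (10), $q_1^+\ge0.9(1-e^{-8})\ge0.89$. When $\bar s_1<0$, safety forbids playing $+1$ with probability above $\kappa$. Hence

$$q_1^-\le\kappa+e^{-N\gamma^2/2}\le0.51.$$

Let $\lambda=\min\{\ln(1/\kappa),\,N\gamma^2/2\}$. Then $\ln(1/q_1^-)\ge\max\{\lambda-\ln2,\ 0.67\}\ge\lambda/3$. The binary entropy of $q_1^+$ is at most $0.35$, so

$$\mathrm{kl}(q_1^+,q_1^-)\ge0.89\ln(1/q_1^-)-0.35\ge\tfrac13\ln(1/q_1^-)\ge\lambda/9.$$

By (11),

$$\mathbb En_1\ge\frac{\lambda}{54\gamma^2}=\Omega\big(\min\{N,\ \epsilon^{-2}\ln(1/\kappa)\}\big).$$

This argument includes the case $\kappa=0$.

In each construction, some fixed labeling costs at least the average. The larger of the two bounds proves the theorem. □

### A.6. Proof for Theorem 5.1

Let $u_\omega(x,y)$ be the expected payoff after the deal $\omega$. The opponent optimizes separately for each hand, so

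$$\mathrm{val}(x)=\mathbb E_\theta\min_y\mathbb E[u_\omega(x,y)\mid\theta],$$

where $y$ ranges over at most $L$ pure strategies. The same holds for $x^{\mathcal A}$. Put $\Delta=\mathrm{val}(x^{\mathcal A})-\mathrm{val}(x)$ and $m=\lceil8\epsilon^{-2}\ln L\rceil$.

Sample a hand $\theta$, then independent deals $\omega_1,\dots,\omega_m$ given $\theta$, and independent runs $\hat x_1,\dots,\hat x_m$ of $\mathcal A$. Define

$$Z=\min_y\frac1m\sum_iu_{\omega_i}(\hat x_i,y)-\min_y\frac1m\sum_iu_{\omega_i}(x,y)-\frac\epsilon4\ \in[-2,2].$$

Given $\theta$ and $y$, each average consists of independent, identically distributed variables in $[0,1]$. The expected minimum of the averages is at most the minimum of their means. By the maximal inequality that follows from Hoeffding's lemma, it falls short of that minimum by at most $\sqrt{\ln L/(2m)}\le\epsilon/4$. Thus $\mu=\mathbb EZ\in[\Delta-\epsilon/2,\ \Delta]$.

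Apply the gate with accuracy $\epsilon/2$ to independent copies of $Z$. Then play $x+\Lambda(\hat x-x)$ for a fresh run $\hat x$. This is a valid plan because $\kappa\hat x\le x$. Its action probabilities are ratios of consecutive coordinates, so they require $\hat x$ only at the infosets actually visited.

The mean plan is $x'=x+\varphi(\mu)(x^{\mathcal A}-x)$. By concavity of $\mathrm{val}$,

$$\mathrm{val}(x')-\mathrm{val}(x)\ge\varphi(\mu)\Delta\ge\varphi(\mu)\mu\ge(\mu-\epsilon/2)_+\ge(\Delta-\epsilon)_+.$$

This is the claimed inequality. Each copy of $Z$ evaluates $m$ deals, and the gate reads $O(\epsilon^{-2}\log(1/\kappa))$ copies in expectation. □
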